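# Stable and Private John Ellipsoids: Near-Optimal Trade-offs with Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

John's theorem gives every symmetric convex body $K\subset\mathbb R^d$ an ellipsoid $E$ with $E\subseteq K\subseteq\sqrt d\,E$. To release such an ellipsoid privately, one wants it to move little when $K$ moves little. We determine how little, up to logarithmic factors, when movement is measured multiplicatively and the number of facets is unrestricted.

1. For every $D\ge\sqrt{2d}$, the best Lipschitz constant of a rule with $E\subseteq K\subseteq DE$ lies between $c\tau$ and $C\tau\log(2\tau)$, where $\tau=1+d/\log D$ and $c,C$ are absolute constants. For constant-factor approximations of the John ellipsoid it is $\Theta(d)$.
2. For $\sqrt{2d}\le D\le e^{c\sqrt d}$, $\epsilon\le1$ and $0<\delta\le\epsilon^2/d^5$, the largest perturbation of $K$ that an $(\epsilon,\delta)$-differentially private rule can hide is $\epsilon\log D/d^{3/2}$, up to a factor $O(\log^2(1/\delta))$.

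None of the bounds involves a condition number.

## 1 Introduction

The John ellipsoid of a convex body is its inscribed ellipsoid of largest volume [Joh48]. It serves as a preconditioner in sampling, linear programming, bandit learning and experimental design. The body is often a polytope $\{x:\|Ax\|_\infty\le1\}$ with $A\in\mathbb R^{n\times d}$, and many applications need only the following property.

**Definition 1.1 (Rounding).** Let $K$ be an origin-symmetric convex body with John ellipsoid $J_K$. A centered ellipsoid $E$ is a *$D$-rounding* of $K$ if $E\subseteq K\subseteq DE$. We call $D$ the *distortion*. We call $E$ a *$(1+\xi)$-John ellipsoid* if it is a $\sqrt{(1+\xi)d}$-rounding and $\operatorname{vol}E\ge(1+\xi)^{-d/2}\operatorname{vol}J_K$.

Li, Liang, Shi, Song and Yu [LLS+25] proposed computing John ellipsoids so that nearby polytopes are indistinguishable. Their approach rests on a Lipschitz bound for one step of a particular iteration. Its constant is an unspecified polynomial in $n$, $d$ and the conditioning of $A$. This leaves open how much instability is inherent in the problem:

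> *How stable can an ellipsoidal approximation of a convex body be, and how large a change of the body can it hide?*

### 1.1 Our Contributions

We measure closeness in a way that does not depend on coordinates or on the description of the body.

**Definition 1.2 (Close bodies).** Let $\mathsf d(K,K')$ be the least $\eta\ge0$ with $e^{-\eta}K\subseteq K'\subseteq e^\eta K$. A rule $K\mapsto E(K)$ is *$L$-Lipschitz* if $\mathsf d(E(K),E(K'))\le L\,\mathsf d(K,K')$ for all $K,K'$.

**Definition 1.3 (Differential privacy).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP at scale $\eta$* if $\Pr[\mathcal M(K)\in S]\le e^\epsilon\Pr[\mathcal M(K')\in S]+\delta$ for every event $S$ whenever $\mathsf d(K,K')\le\eta$.

Suppose two polytopes lie in the Euclidean ball of radius $R$ and their corresponding rows differ by at most $\epsilon_0$. Then their distance is at most $\epsilon_0R$. So this notion covers the one-row neighbors of [LLS+25], and it also lets all rows move at once.

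**Theorem 1.4 (Main results, informal version of Theorems 4.1 and 4.2).** *Consider all symmetric bodies in $\mathbb R^d$, and ignore logarithmic factors. For $D\ge\sqrt{2d}$, the best Lipschitz constant of a $D$-rounding rule is $1+d/\log D$. If also $D\le e^{c\sqrt d}$, $\epsilon\le1$ and $\delta\le\epsilon^2/d^5$, the largest scale at which $D$-rounding can be $(\epsilon,\delta)$-DP is $\epsilon\log D/d^{3/2}$.*

There are three main consequences.

- **John's theorem has no dimension-free stable version.** Even distortion $e^{d^{0.9}}$ forces a Lipschitz constant $\Omega(d^{0.1})$. A bounded Lipschitz constant is possible exactly when $D=e^{\Omega(d)}$.
- **Breaking symmetry buys stability.** Every rule that commutes with invertible linear maps has Lipschitz constant $\Omega(d)$, whatever its distortion. Our rules do better by ordering the coordinates.
- **Privacy has a nearly sharp threshold.** For constant-factor John ellipsoids it is $\epsilon/d^{3/2}$, up to a factor $O(\log(1/\delta))$.

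The lower bounds use polytopes with arbitrarily many facets and the distance $\mathsf d$. They make no claim about polytopes with few facets or about one-row neighbors.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the main results. Sections 5 and 6 give the Lipschitz and privacy analyses, and Section 7 concludes. The appendix contains the complete proofs.

## 2 Related Work

**John ellipsoids and their stability.** Fast algorithms for symmetric polytopes appear in [CCLY19, SYYZ22]. Stability of Lewis weights under row rescaling is studied in [CP15, LS19]. For general bodies, the closest result we know is that the inertia (Binet–Legendre) ellipsoid is $O(d)$-Lipschitz [MT12]. We know of no earlier trade-off between the Lipschitz constant and the distortion for general bodies. Our base rule is Lewis's position [Lew78] for the uniform measure on the polar body; related positions appear in [BR04]. Its sensitivity calculation follows the one for Lewis weights in [LS19].

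**Private ellipsoids.** Mahpud, Omer and Sheffet [MOS26] allow one constraint to change arbitrarily. They discard a fraction of the constraints and assume a non-degeneracy condition, so their results are incomparable with ours. We use the $K$-norm density of [HT10], the moments accountant [ACG+16], and the observation that Gaussian samples protect their own covariance [BBDS12, AKT+23].

**Lower bound techniques.** Linearizing a Lipschitz map by averaging goes back to Lindenstrauss [Lin64]. Gordon and Lewis [GL74] showed that the space of $m\times m$ matrices with the operator norm has projection constant of order $m$, and we reprove the form we need. Averaging over triangular matrices comes from covariance estimation [JS61].

Our privacy lower bound is a fingerprinting, or score, attack [BUV14, CWZ23]. Such attacks give the exponent $3/2$ for estimating a Gaussian covariance to small spectral error [KMS22, Nar23, PH24]. We need an attack that tolerates errors as large as $e^{c\sqrt d}$, and Lemma 6.3 provides it.

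## 3 Preliminary

### 3.1 Notations

A *body* is a compact, convex, origin-symmetric set with nonempty interior. We write $\|\cdot\|_K$ for its norm, $h_K$ for its support function and $K^\circ$ for its polar. The Euclidean unit ball is $\mathbb B$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For $Q\succ0$, let $|x|_Q=(x^\top Qx)^{1/2}$ and $E_Q=\{x:|x|_Q\le1\}$. We identify $Q$ with $E_Q$. Thus $Q$ is a $D$-rounding of $K$ exactly when $\|x\|_K\le|x|_Q\le D\|x\|_K$ for all $x$. Put
$$\mathsf d_F(Q,Q')=\|\log(Q^{-1/2}Q'Q^{-1/2})\|_F\ \ge\ 2\,\mathsf d(E_Q,E_{Q'}).$$
This is the geodesic distance for the length element $\|Q^{-1/2}\dot QQ^{-1/2}\|_F$, and it is invariant under inversion [Bha07].

In statements about privacy, $\epsilon\in(0,1]$, $\delta\in(0,0.1]$ and $\ell=\log(2d/\delta)$.

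### 3.2 Sections, Projections and Shears

A body $K\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$ has the *section* $K_{\rm s}=\{u:(u,0)\in K\}$ and the *projection* $K_{\rm p}=\{v:(u,v)\in K\text{ for some }u\}$. Neither operation increases $\mathsf d$. Completing the square gives
$$|(u,v)|_Q^2=|u-Tv|_{Q_{\rm s}}^2+|v|_{Q_{\rm p}}^2,\tag{1}$$
where $Q_{\rm s}$ and $Q_{\rm p}$ describe the section and projection of $E_Q$. We call $T$ the *shear* of $Q$. If $Q$ is a $D$-rounding of $K$, then $Q_{\rm s},Q_{\rm p}$ are $D$-roundings of $K_{\rm s},K_{\rm p}$, and
$$\|(Tv,v)\|_K\le D\|v\|_{K_{\rm p}}.\tag{2}$$

## 4 Main Results

**Theorem 4.1 (Lipschitz John theorem).** *Consider rules defined on all bodies in $\mathbb R^d$, or on all symmetric polytopes.*

- ***Part 1.** Let $D\ge\sqrt{2d}$ and $\tau=1+d/\log D$. The best Lipschitz constant of a $D$-rounding rule lies between $c\tau$ and $C\tau\log(2\tau)$.*
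- ***Part 2.** Let $\xi\in(0,1]$. The best Lipschitz constant of a $(1+\xi)$-John rule lies between $cd$ and $Cd\sqrt{\xi^{-1}\log(2/\xi)}$.*

**Theorem 4.2 (Privacy threshold).** *Let $d\ge C$ and $\delta\le\epsilon^2/d^5$. Consider mechanisms on all bodies, or all symmetric polytopes, that succeed with probability at least $2/3$ on every input. Let $\eta^*$ be the supremum of the scales at which such a mechanism can be $(\epsilon,\delta)$-DP.*

- ***Part 1.** For $D$-rounding with $\sqrt{2d}\le D\le e^{c\sqrt d}$,*
$$\frac{c\,\epsilon\log D}{d^{3/2}\log^2(1/\delta)}\le\eta^*\le\frac{C\,\epsilon\log D}{d^{3/2}}.$$
- ***Part 2.** For $(1+\xi)$-John ellipsoids with $\xi\in(0,1]$,*
$$\frac{c\,\xi^2\epsilon}{d^{3/2}\log(1/\delta)}\le\eta^*\le\frac{C\,\epsilon}{d^{3/2}}.$$

The gain of $\log D$ in Part 1 comes from the following algorithm.

> **Algorithm 1: Private rounding with $k$ blocks**
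>
> 1. Set $m=\lceil d/k\rceil$, $s=\lceil C(m+\ell)\rceil$, $\kappa=2s^{3/2}$, $\sigma=C\kappa d\sqrt{k\ell}/\epsilon$ and $\lambda=C\sigma\sqrt{d+\ell}$.
> 2. Cut the coordinates into $k$ nonempty blocks of size at most $m$. Let $K^i$ be the projection of $K$ onto blocks $i,\dots,k$. Let $K_i$ be the section of $K^i$ in block $i$.
> 3. Compute any non-private $\sqrt{2d}$-rounding of $K$. For $i<k$, project it to a rounding of $K^i$, and let $T_i$ be the shear of that rounding.
> 4. For $i=k,\dots,1$:
>    - Draw $y_1,\dots,y_s$ independently with density proportional to $e^{-\|y\|_{K_i}}$. Set $B_i=s^3(\sum_jy_jy_j^\top)^{-1}$.
>    - If $i=k$, set $F_k=B_k$. Otherwise draw a standard Gaussian matrix $G_i$, set $\widetilde T_i=T_i+\sigma B_i^{-1/2}G_iF_{i+1}^{1/2}$, and define $F_i$ by
>    $$|(u,v)|_{F_i}^2=2|u-\widetilde T_iv|_{B_i}^2+2\lambda^2|v|_{F_{i+1}}^2.$$
> 5. Return $F_1$.

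## 5 Lipschitz Analysis of Ellipsoidal Rounding

We start with a stable rule of almost optimal quality.

**Lemma 5.1 (Base rule).** *For $\xi\in(0,1]$ there is a $(1+\xi)$-John rule $K\mapsto Q_K$ with*
$$\mathsf d_F(Q_K,Q_{K'})\le Cd\sqrt{\xi^{-1}\log(2/\xi)}\;\mathsf d(K,K').$$

The next lemma adds dimensions at almost no cost in stability.

**Lemma 5.2 (Gluing).** *Suppose there are $L$-Lipschitz rules with distortions $D_1,D_2$ in dimensions $d_1,d_2$. Then in dimension $d=d_1+d_2$ there is an $(L+1/d)$-Lipschitz rule with distortion $Cd^4D_1D_2$.*

*Proof sketch.* Round the section and the projection separately, and join them using the shear of the base rule. A large weight on the projection makes errors in the shear negligible. Appendix B proves both lemmas.

The lower bound needs only a volume guarantee, and only on inputs that are already ellipsoids.

**Theorem 5.3 (Lipschitz lower bound).** *Let $D\ge2$. Suppose an $L$-Lipschitz rule has $E(K)\subseteq K$ for all bodies, and $\operatorname{vol}E(K)\ge D^{-d}\operatorname{vol}K$ for all ellipsoids $K$. Then $L\ge c(1+d/\log D)$. If the rule commutes with all invertible linear maps, then $L\ge cd$.*

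*Proof sketch.* Averaging makes the rule commute with triangular matrices. Its output on $\mathbb B$ then has $\Omega(d/\log D)$ coordinate axes of comparable length. Shears among those axes cannot be damped, and linearization gives a projection onto a large space of matrices. See Appendix C.

*Proof of Theorem 4.1.* A Lipschitz rule on polytopes extends by continuity to all bodies, with the same guarantees. Theorem 5.3, applied with $\max(D,2)$ in Part 1 and with $D=2$ in Part 2, gives the lower bounds. Lemma 5.1 gives the upper bound in Part 2.

For Part 1, halve the coordinates recursively $j$ times, where $m=d/2^j\ge1$. Use Lemma 5.1 with $\xi=1$ at the leaves and Lemma 5.2 at the other nodes. Along a root-to-leaf path, the additive terms of Lemma 5.2 sum to at most $2$. So the Lipschitz constant is $O(m)$. The logarithm of the distortion is at most
$$C\sum_{i=0}^j2^i\log(2d/2^i)\le C'\frac dm\log(2m).$$
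Let $m_0=C''\tau\log(2\tau)$ with $C''$ large. If $m_0\le d$, choose $j$ with $m\in[m_0,2m_0]$. The display is then at most $d/\tau\le\log D$. If $m_0>d$, use Lemma 5.1 with $\xi=1$ directly. ∎

## 6 Differential Privacy Analysis

### 6.1 Private Mechanisms

**Theorem 6.1 (Guarantee of Algorithm 1).** *For $1\le k\le d$, Algorithm 1 is $(\epsilon,\delta)$-DP at scale $c\epsilon k/(d^{3/2}\ell)$. With probability at least $1-\delta$ it returns a $(2d\ell/\epsilon)^{Ck}$-rounding. Apart from matrix arithmetic and scalar random draws, it uses one non-private rounding and $O(d\ell)$ uniform samples from the bodies $K_i$.*

For small distortion we use a different mechanism, for which we claim no running time.

**Lemma 6.2 (Private John ellipsoid).** *For $\xi\in(0,1]$, some mechanism is $(\epsilon,\delta)$-DP at scale $c\xi^2\epsilon/(d^{3/2}\ell)$ and returns a $(1+\xi)$-John ellipsoid with probability at least $1-\delta$.*

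Both are proved in Appendix D.

### 6.2 Limits of Privacy

For a symmetric matrix $S$, let $S^\triangleleft$ be the lower triangular matrix with $S^\triangleleft+(S^\triangleleft)^\top=S$, and put $a_S(t)=\exp(tS^\triangleleft)$. For a smooth map $\phi$ from positive definite to symmetric matrices, define
$$\partial_S\phi(Z)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\phi\big(a_S(t)^\top Za_S(t)\big),\qquad\operatorname{div}\phi=\sum_S\langle S,\partial_S\phi\rangle.$$
The sum runs over an orthonormal basis of the symmetric matrices. If $Z$ has eigenvalues $z_1,\dots,z_d$, let
$$\Gamma(Z)=\sum_{i,j,l=1}^d\frac{8z_iz_jz_l}{(z_i+z_j)(z_j+z_l)(z_l+z_i)}\ \ge d.$$
This is a smoothed count of the triples of comparable eigenvalues.

**Lemma 6.3 (Divergence inequality).** *There is a smooth $\phi$, with each $\partial_S\phi$ bounded and $\|\phi\|_F\le d^{3/2}$, such that for every $Z\succ0$,*
$$\operatorname{div}\phi(Z)\ge\tfrac12\|\phi(Z)\|_F^2+\tfrac1{12}(\Gamma(Z)-d).$$

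**Theorem 6.4 (Privacy lower bound).** *Let $2\le D\le e^{c\sqrt d}$ and $\delta\le\epsilon^2/d^5$. Suppose a mechanism on symmetric polytopes is $(\epsilon,\delta)$-DP at scale $\eta$. Suppose that on every input $P$, with probability at least $2/3$, it returns an ellipsoid $E\subseteq P$ with $\operatorname{vol}E\ge D^{-d}\operatorname{vol}J_P$. Then $\eta\le C\epsilon\log D/d^{3/2}$.*

*Proof sketch.* We build a polytope from $N$ Gaussian samples so that each sample moves it by $O(1/N)$. An accurate output has $\Gamma=\Omega(d^3/\log^2D)$. By Lemma 6.3 it must correlate with the samples, which privacy forbids unless $N\epsilon=\Omega(d^{3/2}/\log D)$. Appendix E proves the lemma and the theorem.

*Proof of Theorem 4.2.* Theorem 6.4 gives both upper bounds on $\eta^*$, with $D=2$ in Part 2. By the assumption on $\delta$, both $\ell$ and $\log(2d\ell/\epsilon)$ are $O(\log(1/\delta))$. So Lemma 6.2 completes Part 2. For Part 1, let $k=\lfloor\log D/(C\log(1/\delta))\rfloor$. Use Theorem 6.1 if $k\ge1$, and Lemma 6.2 with $\xi=1$ otherwise. ∎

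## 7 Conclusion

Up to logarithmic factors, stability and privacy of ellipsoidal rounding both improve in proportion to $\log D$, within the ranges stated above. Three questions remain:

- Can the factor $\log(2\tau)$ be removed from Theorem 4.1?
- What is the privacy threshold for $D>e^{c\sqrt d}$?
- Can the guarantee of Lemma 6.2 be achieved in polynomial time?

# Appendix

**Roadmap.** Appendix A lists standard tools. Appendices B and C prove the Lipschitz upper and lower bounds. Appendices D and E do the same for privacy.

## A Basic Tools

Let $\mathcal G$ be the group of invertible lower triangular matrices. It is solvable.

**Fact A.1 (Amenability [Gre69]).** *Every solvable group has a right-invariant mean on its bounded functions. The mean of a bounded matrix-valued function lies in the closed convex hull of its values. Also, for every compact $\mathcal C\subset\mathcal G$ and $\beta>0$, there is a random $g\in\mathcal G$ such that $g$ and $ga$ are within total variation distance $\beta$ for all $a\in\mathcal C$.*

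**Fact A.2 (Sampling bounds [Ver18]).** *Let $a\in(0,1]$ and $\beta\in(0,1/2]$. Given $Ca^{-2}(m+\log(1/\beta))$ independent samples from a distribution on $\mathbb R^m$, each of the following holds with probability at least $1-\beta$.*

- *All open and closed slabs have empirical measure within $a$ of their probability.*
- *If the distribution is $N(0,Q)$, the empirical second moment lies between $Q/(1+a)$ and $(1+a)Q$.*

**Fact A.3 (Moments accountant [ACG+16]).** *Let $\alpha=1+2\epsilon^{-1}\log(2/\delta)\le3\ell/\epsilon$. Consider two adaptive processes. Suppose that, for every common history, their densities at step $j$ satisfy $\log\int\rho^\alpha\rho'^{\,1-\alpha}\le b_j$. If $\sum_jb_j\le\alpha^2\epsilon^2/(9\ell)$, then their laws satisfy $\Pr[S]\le e^\epsilon\Pr'[S]+\delta/2$ for every event $S$.*

Indeed, $\sum_jb_j\le\log(2/\delta)$ and $(\alpha-1)\epsilon=2\log(2/\delta)$, so this is Markov's inequality for the likelihood ratio. We call $b_j$ the *cost* of step $j$.

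## B Construction of Lipschitz Rules

### B.1 Proof of Lemma 5.1

Let $\beta=\xi/16$ and $p=4d\xi^{-1}\log(1/\beta)$. Let $y$ be uniform on $K^\circ$. The function
$$H\mapsto\frac dp\,\mathbb E(y^\top Hy)^p-\log\det H$$
is strictly convex on $H\succ0$. It tends to infinity at the boundary and at infinity. Its minimizer satisfies
$$H^{-1}=d\,\mathbb E\big[(y^\top Hy)^{p-1}yy^\top\big],\qquad\text{and hence}\qquad\mathbb E(y^\top Hy)^p=1.\tag{3}$$
Define $Q_K=(1+\xi)H^{-1}$.

**Approximation.** Let $M=\max_{y\in K^\circ}|y|_H$, attained at $y_0$. The set $(1-\beta)y_0+\beta K^\circ\subseteq K^\circ$ has probability $\beta^d$, and $|y|_H\ge(1-2\beta)M$ on it. By (3),
$$M^2\le(1-2\beta)^{-2}\beta^{-d/p}\le1+\xi.$$
Thus $E_{Q_K}\subseteq K$.

Jensen's inequality gives $\mathbb E(y^\top Hy)^{p-1}\le1$. So (3) gives $x^\top H^{-1}x\le d$ for $x\in K$, which is the outer inclusion. Write $h_{J_K}=|\cdot|_G$. In the same way $\operatorname{tr}(H^{-1}G)\le d$, so $\det G\le\det H$ by the AM–GM inequality. This is the volume bound.

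**Stability.** In polar coordinates,
$$d\,\mathbb E(y^\top Hy)^p=\int_{S^{d-1}}(\theta^\top H\theta)^pw_K(\theta)\,\mathrm d\theta,\qquad w_K=\frac{d\,h_K^{-(2p+d)}}{(2p+d)\operatorname{vol}K^\circ}.$$
If $\mathsf d(K,K')=\eta$, then $\psi=\log(w_{K'}/w_K)$ satisfies $|\psi|\le2(p+d)\eta$.

For $t\in[0,1]$, let $H_t$ be the minimizer for the weight $w_t=e^{t\psi}w_K$. It is smooth in $t$ by the implicit function theorem, and
$$H_t^{-1}=\int(\theta^\top H_t\theta)^{p-1}\theta\theta^\top w_t\,\mathrm d\theta.$$
In particular, $\mathrm d\nu=(\theta^\top H_t\theta)^pw_t\,\mathrm d\theta$ has mass $d$. Put $u=\theta^\top\dot H_t\theta/\theta^\top H_t\theta$. Then
$$\|H_t^{-1/2}\dot H_tH_t^{-1/2}\|_F^2=-\int\big((p-1)u^2+\psi u\big)\,\mathrm d\nu\le\int\frac{\psi^2}{4(p-1)}\,\mathrm d\nu\le Cdp\,\eta^2.$$
The first step differentiates the equation for $H_t^{-1}$ and pairs it with $\dot H_t$. The second maximizes over $u$ pointwise. The last uses $p\ge11d$. Taking square roots and integrating over $t$ proves the lemma. ∎

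### B.2 Proof of Lemma 5.2

**The shear is stable.** Suppose $\mathsf d(E_Q,E_{Q'})=t\le1$, and let $T,T'$ be the shears. Put $w=(T'-T)v$, $a=(w,0)$ and $b=(T'v,v)$. By (1), $a^\top Qb=|w|_{Q_{\rm s}}^2$ and $a^\top Q'b=0$. Therefore
$$|w|_{Q_{\rm s}}^2\le(e^{2t}-1)|a|_Q|b|_Q.$$
Here $|a|_Q=|w|_{Q_{\rm s}}$ and $|b|_Q\le e^t|v|_{Q'_{\rm p}}\le e^{2t}|v|_{Q_{\rm p}}$. Hence
$$|(T'-T)v|_{Q_{\rm s}}\le Ct\,|v|_{Q_{\rm p}}.\tag{4}$$

**The rule.** Let $Q=Q_K$ be the base rule with $\xi=1$, and let $T$ be its shear. Let $F_1,F_2$ be the outputs of the given rules on $K_{\rm s},K_{\rm p}$. With $\lambda=C_0d^{5/2}D_1$ for a large constant $C_0$, define
$$|(u,v)|_F^2=2d\big(|u-Tv|_{F_1}^2+\lambda^2|v|_{F_2}^2\big).$$
We have $(2d)^{-1/2}|\cdot|_{Q_{\rm s}}\le|\cdot|_{F_1}\le D_1|\cdot|_{Q_{\rm s}}$, and likewise for $F_2$ and $Q_{\rm p}$. So
$$\|x\|_K\le|x|_Q\le|x|_F\le\sqrt{2d}\,\lambda D_2|x|_Q\le2d\lambda D_2\|x\|_K.$$
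This gives the distortion bound.

**The Lipschitz bound.** First let $\eta=\mathsf d(K,K')\le c/d$. By Lemma 5.1 and (4),
$$|(T'-T)v|_{F_1}\le D_1\cdot Cd\eta\cdot\sqrt{2d}\,|v|_{F_2}\le\frac\eta d\,\lambda|v|_{F_2}.$$
Consequently, for $x=(u,v)$,
$$|x|_{F'}\le e^{L\eta}\sqrt{2d}\,\big(|u-T'v|_{F_1}^2+\lambda^2|v|_{F_2}^2\big)^{1/2}\le e^{L\eta}(1+\eta/d)|x|_F.$$
The first step uses the two given rules, and the second uses the triangle inequality. Exchanging $K$ and $K'$ proves the bound for small $\eta$.

For general $\eta$, the norms $\max\{e^{-t}\|x\|_K,\ e^{t-\eta}\|x\|_{K'}\}$ with $0\le t\le\eta$ form a 1-Lipschitz path from $K$ to $K'$. Subdivide this path. ∎

## C Proof of Theorem 5.3

Comparing volumes gives $\mathsf d(E(r\mathbb B),E(\mathbb B))\ge\log(r/D)$. Letting $r\to\infty$ shows that $L\ge1$. It remains to prove $L\ge e^{-3/2}m$ when $m=\lfloor d/(24\log D)\rfloor\ge1$.

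**Step 1: averaging.** Write $h_{E(K)}=|\cdot|_{H_K}$. Using the mean of Fact A.1, define
$$\overline H_K=\operatorname*{Mean}_{g\in\mathcal G}\ g^{-1}H_{gK}g^{-\top}.$$
The averaged matrices are bounded because $g^{-1}E(gK)\subseteq K$. The Lipschitz condition is a linear matrix inequality, and $\mathsf d$ is invariant under linear maps. Together with right invariance of the mean, this gives
$$\overline H_K\preceq e^{2L\mathsf d(K,K')}\overline H_{K'},\qquad\overline H_{aK}=a\overline H_Ka^\top\quad(a\in\mathcal G).\tag{5}$$

The set $\{0\preceq H\preceq I:\det H\ge D^{-2d}\}$ is closed and convex, so it contains $H_0=\overline H_{\mathbb B}$. Applying (5) to diagonal sign matrices shows that $H_0=\operatorname{diag}(h_1,\dots,h_d)$.

At least $d/2$ indices have $0\le\log(1/h_i)\le4\log D$. By pigeonhole, at least $d/(12\log D)\ge2m$ of the $h_i$ are within a factor $e$ of each other. Among their indices, let $I_1$ be the last $m$ and $I_2$ the first $m$. We regard an $m\times m$ matrix $U$ as a $d\times d$ matrix supported on $I_1\times I_2$. Then $I+tU\in\mathcal G$ for all $t$.

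**Step 2: linearization.** Let $\mathcal F$ be the space of even continuous functions on $S^{d-1}$, with the supremum norm. For $f\in\mathcal F$, put
$$K_f=\{x:\langle x,\theta\rangle\le e^{f(\theta)}\text{ for all }\theta\in S^{d-1}\}.$$
Then $K_0=\mathbb B$ and $\mathsf d(K_f,K_{f'})\le\|f-f'\|_\infty$. Fix an ultrafilter along which $t\downarrow0$, and define
$$\Psi(f)=\lim t^{-1}(\overline H_{K_{tf}}-H_0).$$
By (5), the limit exists and
$$\|H_0^{-1/2}(\Psi(f)-\Psi(f'))H_0^{-1/2}\|\le2L\|f-f'\|_\infty.\tag{6}$$

For invertible $a$, the body $aK_f$ corresponds to the function $\theta\mapsto\log|a^\top\theta|+f(a^\top\theta/|a^\top\theta|)$. Put $q_U(\theta)=\theta^\top U\theta$. Since $f$ is uniformly continuous,
$$\mathsf d\big((I+tU)K_{tf},\ K_{t(f+q_U)}\big)=o(t).$$
Now (5) yields
$$\Psi(f+q_U)=\Psi(f)+UH_0+H_0U^\top.\tag{7}$$

Let $H_2$ be the $I_2\times I_2$ block of $H_0$. Using an invariant mean on the additive group $\mathcal F$, define
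$$\Pi(f)=\operatorname*{Mean}_{f'\in\mathcal F}\ \big[\Psi(f'+f)-\Psi(f')\big]_{I_1\times I_2}\,H_2^{-1}.$$
Invariance makes $\Pi$ additive. By (6) and the choice of $I_1,I_2$, we have $\|\Pi(f)\|\le2\sqrt e\,L\|f\|_\infty$. Thus $\Pi$ is bounded and linear. By (7), $\Pi(q_U)=U$.

**Step 3: test functions.** Let $a,b$ be independent standard Gaussian vectors in $\mathbb R^m$. Write $u=\theta_{I_1}$ and $v=\theta_{I_2}$, and set
$$f_{a,b}(\theta)=|u||v|\,\sin\frac{\langle a,u\rangle}{|u|}\,\sin\frac{\langle b,v\rangle}{|v|},$$
with value zero when $u=0$ or $v=0$. Then $f_{a,b}\in\mathcal F$ depends continuously on $(a,b)$, and $\|f_{a,b}\|_\infty\le1/2$.

A standard Gaussian scalar $\zeta$ has $\mathbb E[\zeta\sin\zeta]=e^{-1/2}$. Hence $\mathbb E[a_ib_jf_{a,b}]=e^{-1}u_iv_j$. The map $\Pi$ sends this function to $e^{-1}$ times the $(i,j)$ matrix unit. Therefore
$$\frac{m^2}e=\mathbb E\big[a^\top\Pi(f_{a,b})\,b\big]\le\sqrt e\,L\;\mathbb E|a||b|\le\sqrt e\,Lm.$$
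This proves $L\ge e^{-3/2}m$.

If the rule commutes with all invertible linear maps, then $H_0$ is a multiple of $I$. Steps 2 and 3 then apply with $m=\lfloor d/2\rfloor$. ∎

## D Analysis of the Private Mechanisms

### D.1 Proof of Theorem 6.1

**Accuracy of one block.** Let $y$ have density proportional to $e^{-\|y\|_{K_i}}$. Then $\|y\|_{K_i}$ is a Gamma variable of shape at most $m$. It exceeds $s$ with probability at most $2^me^{-s/2}$.

Suppose $h_{K_i}(z)=1$, and pick $v\in K_i$ with $\langle z,v\rangle=1$. Translating along $v$ shows that the density $q$ of $\langle z,y\rangle$ satisfies $q(t+t')\ge e^{-|t'|}q(t)$. So $q\le1/2$, and $\Pr[|\langle z,y\rangle|>1/2]\ge1/2$.

By Fact A.2, except with probability $\delta/(4d)$, all samples have norm at most $s$ and every such $z$ has a sample with $|\langle z,y_j\rangle|>1/2$. On this event,
$$\tfrac14h_{K_i}(z)^2\le\sum_j\langle z,y_j\rangle^2\le s^3h_{K_i}(z)^2\quad\text{for all }z.$$
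By duality, $B_i$ is a $\kappa$-rounding of $K_i$.

Also $\|G_i\|\le C\sqrt{d+\ell}$ except with probability $\delta/(4d)$. All these events hold together with probability at least $1-\delta/2$.

**Accuracy of the output.** On these events, suppose $F_{i+1}$ is a $D_{i+1}$-rounding of $K^{i+1}$. By (2),
$$\|(\widetilde T_iv,v)\|_{K^i}\le(\sqrt{2d}+\sigma\|G_i\|)|v|_{F_{i+1}}\le\lambda|v|_{F_{i+1}}.$$
It follows that
$$\|(u,v)\|_{K^i}\le|u-\widetilde T_iv|_{B_i}+\lambda|v|_{F_{i+1}}\le|(u,v)|_{F_i}.$$
Conversely, if $(u,v)\in K^i$, then $|v|_{F_{i+1}}\le D_{i+1}$ and $\|u-\widetilde T_iv\|_{K_i}\le1+\lambda D_{i+1}$. Thus $F_i$ is a $4\kappa\lambda D_{i+1}$-rounding of $K^i$. Since $\kappa$ and $\lambda$ are polynomial in $d\ell/\epsilon$, induction gives the stated distortion.

**Privacy.** Fix $K,K'$ at distance at most $\eta=c\epsilon k/(d^{3/2}\ell)$. For small $c$ we have $\alpha m\eta\le1/10$. We analyze the whole transcript of samples and noisy shears.

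Let $\rho,\rho'$ be the two densities of one sample, and let $r=\log(\rho/\rho')$. Their normalizing constants are proportional to the volumes, so
$$|r(y)|\le\eta\,(m+2\|y\|_{K_i'}).$$
We use the inequality
$$e^{\alpha r}\le1+\alpha(e^r-1)+\tfrac12\alpha^2r^2e^{\alpha|r|}.$$
Under $\rho'$ the middle term has mean zero. The Gamma moment generating function bounds the mean of the last term by $C\alpha^2m^2\eta^2$. This bounds the cost of one sample.

In both executions, stop the transcript before releasing $\widetilde T_i$ unless
$$|\cdot|_{B_i}\le\kappa\|\cdot\|_{K_i}\quad\text{and}\quad\|\cdot\|_{K^{i+1}}\le|\cdot|_{F_{i+1}}.$$
This test depends only on the history and the fixed body $K$. On input $K$, stopping has probability at most $\delta/2$.

Applying (2) to both inputs gives
$$\|(T_i-T_i')v\|_{K_i}\le(1+e^{2\eta})\sqrt{2d}\,\|v\|_{K^{i+1}}\le12\sqrt d\,\|v\|_{K^{i+1}}.$$
So, if the transcript has not stopped,
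$$\|B_i^{1/2}(T_i-T_i')F_{i+1}^{-1/2}\|_F\le12\kappa d.$$
Releasing $\widetilde T_i$ is then a Gaussian shift of cost at most $72\alpha^2\kappa^2d^2/\sigma^2$.

Since $ks\le Cd\ell$ and $m\le2d/k$, the total cost is at most
$$C\alpha^2ksm^2\eta^2+72\alpha^2k\kappa^2d^2/\sigma^2\le\alpha^2\epsilon^2/(9\ell).$$
Apply Fact A.3 to events on which the transcript does not stop. Adding the stopping probability $\delta/2$ proves privacy.

**Resources.** Each of the $ks=O(d\ell)$ samples is a uniform point of $K_i$ times an independent Gamma variable [HT10]. ∎

For a rational polytope, these steps take polynomial time in the real-number model. The rounding is computed deterministically by [CCLY19]. Membership in $K_i$ is a linear program. Sampling to total variation error $\delta/(ks)$ takes polynomial time [LV06] and changes $\delta$ by only a constant factor.

### D.2 Proof of Lemma 6.2

Let $Q_K$ be the base rule with parameter $\xi/4$. Draw $s=\lceil C(d+\ell)/\xi^2\rceil$ samples from $N(0,Q_K)$. Return $\widehat Q$, their empirical second moment multiplied by $1+\xi/4$. By Fact A.2, with probability at least $1-\delta$,
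$$Q_K\preceq\widehat Q\preceq(1+\xi/4)^2Q_K.$$
Accuracy follows from $(1+\xi/4)^3\le1+\xi$.

Let $e^{t_1},\dots,e^{t_d}$ be the eigenvalues of $Q_K^{-1}Q_{K'}$. At the stated scale, Lemma 5.1 gives $\sum_it_i^2\le\epsilon^2/(36s\ell)$. As $s\ge\ell$, this implies $\alpha|t_i|\le1/2$. The cost of one sample is
$$\tfrac12\sum_i\big[\alpha t_i-\log(1+\alpha(e^{t_i}-1))\big]\le\tfrac12\alpha^2\sum_it_i^2.$$
Fact A.3 completes the proof. ∎

## E Proof of the Privacy Lower Bound

### E.1 Proof of Lemma 6.3

Define
$$f(Z)=\tfrac12\sum_l(Z-z_lI)(Z+z_lI)^{-1},\qquad\Lambda=\operatorname{diag}\Big(i-\frac{d+1}2\Big)_{i=1}^d,\qquad\phi=f+\Lambda.$$
The map $f$ is smooth, since it is a partial trace of $\frac12(Z\otimes I-I\otimes Z)(Z\otimes I+I\otimes Z)^{-1}$. Both $f$ and $\Lambda$ have operator norm at most $d/2$, so $\|\phi\|_F\le d^{3/2}$.

By continuity we may assume that the $z_i$ are distinct. Put $t_{ij}=(z_i-z_j)/(z_i+z_j)$. The eigenvalues of $f$ are $f_i=\frac12\sum_lt_{il}$.

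Write $S^\triangleleft=S/2+\Omega_S$, where $\Omega_S$ is antisymmetric. The variation of $Z$ in direction $S$ is
$$\tfrac12(SZ+ZS)+(Z\Omega_S-\Omega_SZ).$$
We treat the two terms separately.

**The rotation term.** The map $f$ commutes with orthogonal conjugation, so this term changes it by $f\Omega_S-\Omega_Sf$. Its contribution to the divergence is $\langle f,\sum_S(\Omega_SS-S\Omega_S)\rangle$.

Diagonal $S$ contribute zero. For $S=(e_ie_j^\top+e_je_i^\top)/\sqrt2$ with $i>j$, the commutator is $\frac12(e_ie_i^\top-e_je_j^\top)$. These commutators sum to $\Lambda$, so the contribution is $\langle f,\Lambda\rangle$.

**The symmetric term.** Its contribution is a trace, so we compute it in an eigenbasis of $Z$. The off-diagonal direction $(i,j)$ is multiplied by
$$\frac{z_i+z_j}2\cdot\frac{f_i-f_j}{z_i-z_j}=\frac14\sum_l(1-t_{il}t_{jl}),$$
where we used $t_{il}-t_{jl}=t_{ij}(1-t_{il}t_{jl})$. The diagonal direction $i$ changes $f_i$ by $\frac14\sum_{l\ne i}(1-t_{il}^2)$, and changes each other $f_l$ by $-\frac14(1-t_{il}^2)$. These formulas also show that $\partial_S\phi$ is bounded.

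Let $\Sigma=\sum_{i,l}(1-t_{il}^2)\ge d$. Since $\sum_{i,j,l}(1-t_{il}t_{jl})=d^3-4\|f\|_F^2$, the contribution is
$$\tfrac18\big(d^3-4\|f\|_F^2-\Sigma\big)+\tfrac14(\Sigma-d)\ \ge\ \tfrac18(d^3-d)-\tfrac12\|f\|_F^2.$$

**Adding the terms.** We have $\|\Lambda\|_F^2=(d^3-d)/12$ and $2\langle f,\Lambda\rangle=\|\phi\|_F^2-\|f\|_F^2-\|\Lambda\|_F^2$. Hence
$$\operatorname{div}\phi\ge\tfrac12\|\phi\|_F^2+\tfrac1{12}\big(d^3-12\|f\|_F^2-d\big).$$
Finally,
$$\Gamma=\sum_{i,j,l}(1+t_{ij})(1+t_{jl})(1+t_{li})=d^3-12\|f\|_F^2,$$
because the linear and cubic terms vanish by antisymmetry. ∎

### E.2 Proof of Theorem 6.4

We may assume that the mechanism always returns a centered ellipsoid. Let $N\ge Cd/\epsilon$ be a multiple of $3$, and suppose $\eta\ge26/N$. We derive a lower bound on $N$.

**Step 1: a polytope from samples.** Given $X=(x_1,\dots,x_N)$, let $\mu_X(y)$ be the average of the middle third of the sorted numbers $|\langle y,x_j\rangle|$. Define
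$$K(X)=\{x:\langle x,y\rangle\le\mu_X(y)\text{ for all }y\}.$$
This is a body when the samples are in general position, and $K(gX)=gK(X)$. Let $P(X)$ be the first polytope within distance $1/N$ of $K(X)$ in a fixed enumeration of the rational symmetric polytopes.

For $g\in\mathcal G$, take $x_j=gw_j$ with $w_j$ independent standard Gaussian vectors. Call the sample *regular* if, for every unit vector $y$, at most $N/4$ of the numbers $|\langle y,w_j\rangle|$ are below $1/4$ and at most $N/4$ exceed $2$. The corresponding Gaussian probabilities are less than $0.2$ and $0.05$. By Fact A.2, the sample is regular with probability at least $1-e^{-cN}$. In that case
$$\tfrac15\mathbb B\subseteq g^{-1}P(X)\subseteq3\mathbb B.\tag{8}$$

Suppose two regular samples differ in one point. In the coordinates $w_j$, their order statistics in each unit direction interlace. So their trimmed means differ by at most $6/N$, and both are at least $1/4$. The two polytopes are therefore within distance $26/N\le\eta$.

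**Step 2: accuracy makes $\Gamma$ large.** Let $E_F$ be the output on $P(X)$, and put $Z=g^\top Fg$, so that $E_Z=g^{-1}E_F$. With probability at least $1/2$, the sample is regular and the mechanism succeeds. Then (8) gives $z_i\ge1/9$ for all $i$, and $\prod_iz_i\le(5D)^{2d}$.

So at least $d/2$ of the numbers $\log(9z_i)$ lie in $[0,4\log(15D)]$. Cover this interval by $r=O(\log D)$ unit intervals. By convexity, at least $(d/2)^3/r^2$ ordered triples lie in a common unit interval. Each contributes at least $1/2$ to $\Gamma$. Since $\log D\le c\sqrt d$ and $\Gamma\ge d$ always, there is an absolute $c_1>0$ such that
$$\tfrac1{12}\,\mathbb E_g[\Gamma(Z)-d]\ge c_1d^3/\log^2D\quad\text{for every }g.\tag{9}$$

**Step 3: choosing $g$.** For each basis matrix $S$, let $\Theta_S(g)=\mathbb E_g\langle S,\phi(Z)\rangle$. Let $\Theta_S'(g)$ be the derivative of $\Theta_S(ga_S(t))$ at $t=0$. Both functions are bounded on $\mathcal G$, by Lemma 6.3.

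In this direction, sample $j$ has score $\frac12\langle S,w_jw_j^\top-I\rangle$. Differentiating under the expectation gives
$$\sum_S\Theta_S'(g)=\mathbb E_g\operatorname{div}\phi(Z)+\frac12\sum_{j=1}^N\mathbb E_gA_j,\qquad A_j=\langle\phi(Z),w_jw_j^\top-I\rangle.\tag{10}$$

We also have
$$\Theta_S(ga_S(1))-\Theta_S(g)=\int_0^1\Theta_S'(ga_S(t))\,\mathrm dt.$$
Average this over the random $g$ of Fact A.1, with $\mathcal C$ containing all $a_S(t)$ for $t\in[0,1]$. The left side has mean $O(\beta)$, and the right side has mean $\mathbb E\,\Theta_S'(g)+O(\beta)$. The implied constants do not depend on $\beta$. Letting $\beta\to0$, we find some $g$ for which (10) is at most $1$. Fix this $g$.

**Step 4: privacy bounds the correlations.** Let $v^2=\mathbb E\|\phi(Z)\|_F^2$. Let $Z'$ come from running the mechanism after replacing $x_j$ by an independent copy. Put $A_j'=\langle\phi(Z'),w_jw_j^\top-I\rangle$. The matrix $Z'$ has the law of $Z$ and is independent of $w_j$. Hence $\mathbb EA_j'=0$ and $\mathbb E(A_j')^2=2v^2$. Both $A_j$ and $A_j'$ have $L^2$ norm at most $2d^{5/2}$.

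By Step 1, the laws of $A_j$ and $A_j'$ are $(\epsilon,\delta')$-indistinguishable, where
$$\delta'=\delta+2e^{-cN}\le2\epsilon^2/d^5.$$
Their densities with respect to a common measure satisfy
$$|\rho-\rho'|\le(e^\epsilon-1)\rho'+(\rho-e^\epsilon\rho')_++(\rho'-e^\epsilon\rho)_+.$$
The last two terms each have mass at most $\delta'$, and are bounded by $\rho$ and $\rho'$ respectively. The Cauchy–Schwarz inequality gives
$$|\mathbb EA_j|\le3\epsilon v+6\epsilon.$$

**Step 5: conclusion.** Combining this bound with Lemma 6.3, (9) and (10),
$$\frac{c_1d^3}{\log^2D}\le1+3N\epsilon+\tfrac32N\epsilon v-\tfrac12v^2\le(1+2N\epsilon)^2.$$
Now take $N$ to be the largest multiple of $3$ with $1+2N\epsilon<\sqrt{c_1}\,d^{3/2}/\log D$. The assumption $\log D\le c\sqrt d$, with $c$ small, ensures $N\ge Cd/\epsilon$. The last display fails for this $N$. Therefore
$$\eta<26/N\le C\epsilon\log D/d^{3/2}.\qquad∎$$
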